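# Canonicalization Removes the Error Floor: Convergent Heat, Burgers and Navier–Stokes Solvers from a Fixed Neural Operator

Claude

*Autonomous unpublished manuscript*

## Abstract

A pre-trained neural operator makes a fixed error at each step, and this error accumulates along a rollout. We show that canonicalizing under Lie point symmetries, separately at each query point, can remove both the accumulation and the error floor without retraining.

For the heat and Burgers' equations on the line, we take any model whose relative one-step error $\delta$ near the zero state is below an absolute constant. We assume no continuity, monotonicity or stability of the model. When run at a length scale $h$ that resolves the viscosity, the canonicalized model approximates the Burgers potential with error $O(h\log(1/h))$, uniformly over all time, for every bounded initial velocity. The choice of group is decisive. The worst-case number of accurate steps is $\Theta(1/\delta)$ without Galilean boosts, $\exp\Theta(1/\delta)$ with them, and infinite once the projective symmetry is added.

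For the incompressible Navier–Stokes equations, we take any smooth local model whose linear response at rest is within 5% of the true one in a weighted norm. We canonicalize it, apply the Leray projection, and rescale by one constant read off from the model. The resulting solver converges at every positive viscosity: uniformly in time for all finite-energy data in the plane, and at second order on finite time intervals for smooth solutions in three dimensions.

## 1 Introduction

Neural operators are trained once and then used in place of many numerical solves (Kovachki et al., 2023). Their guarantees are weaker than those of a numerical scheme in two ways. A scheme can be refined to any accuracy, whereas a trained network has an error floor. Moreover, the errors of a network add up when it is applied repeatedly, so its guarantee expires after finitely many steps.

Symmetry is usually brought in to address a third problem: inputs that are transformed copies of the training data. We prove that, for some of the standard benchmark equations, it can also solve the first two.

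### 1.1 Equivariance in Neural Operators

Lie point symmetries have been used to augment data (Brandstetter et al., 2022), to augment losses (Akhound-Sadegh et al., 2023), and to impose consistency across scales (Li et al., 2025). Wang et al. (2021) build several of them into convolutional models. In particular, they handle uniform motion by subtracting a local mean and adding it back.

Our starting point is LieLAC (Shumaylov et al., 2025), which combines energy-based canonicalization (Kaba et al., 2023) with weighted averaging (Dym et al., 2024). It moves the initial condition and the query point to a position of least energy, evaluates a pre-trained model there, and moves the answer back. This gives access to groups such as $\mathrm{SL}(2,\mathbb R)\ltimes\mathrm H(1,\mathbb R)$, the symmetry group of the heat equation.

In the heat and Burgers experiments of that paper, canonicalization returns the error on transformed inputs to roughly its in-distribution level. The analysis of Xu et al. (2026) has the same form, bounding the error by the model's error on canonical inputs plus alignment residuals. These results leave two questions open. *Can canonicalization make a model more accurate than it was trained to be? And what is gained from the more unusual generators, beyond translations and boosts?*

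### 1.2 Error Accumulation in Rollouts

The usual rollout estimate adds up the one-step errors, weighted by powers of a Lipschitz constant (see, e.g., Shikhman, 2026). Even for a non-expansive flow, it permits an error of order $n\delta$ after $n$ steps. Convergence follows if one assumes that the one-step error vanishes sufficiently fast with the step size, as in Obieke et al. (2026). A fixed network has no reason to satisfy that assumption.

### 1.3 Symmetry in Numerical Schemes

Invariant discretizations are usually built from a scheme that is already consistent (Rebelo and Valiquette, 2011; Bihlo and Valiquette, 2016). Preserving conserved quantities is also known to slow error growth for solitary waves (Ranocha et al., 2021).

The idea that symmetry can identify a limiting equation is older. It underlies lattice gases (Frisch et al., 1986) and axiomatic image processing (Alvarez et al., 1993). The closest rigorous results concern *monotone* rules (Barles and Souganidis, 1991). For example, Chatterjee (2021) shows that smooth, monotone, symmetric growth rules converge pointwise to a viscous Hamilton–Jacobi equation with rule-dependent coefficients. Trained networks need not be monotone, and we want bounds that are uniform in time.

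### 1.4 Overview of Contributions

Our results rest on one observation. If a model has small relative error, then after canonicalization its error is proportional to the *minimal energy on the orbit*. This can be far smaller than the size of the input, and it can be summable along the flow.

- **A convergent solver for all time (Theorem 5.1).** For the heat and Burgers' equations on the line, every sufficiently accurate model becomes convergent, uniformly in time, for all data with a Lipschitz potential. The required accuracy is an absolute constant, independent of the target error, the horizon and the viscosity. To our knowledge, this is the first such guarantee for a fixed inexact model.
- **What each generator contributes (Theorems 5.1 and 5.3).** We obtain the worst-case behavior in Table 1, with lower bounds for the two smaller groups.
- **Navier–Stokes (Theorem 5.4).** For smooth local models with an accurate linear response, Galilean and orthogonal canonicalization gives convergence after projection and one calibration. This covers all finite-energy data for all time in two dimensions, and smooth solutions on finite intervals in three.

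| Symmetries used | Error after $n$ steps, before the horizon | Horizon | Converges under refinement |
|---|---|---|---|
| Translations and amplitude | $\delta n$ | $\Theta(1/\delta)$ | no |
| Also Galilean boosts | $\delta\log n$ | $\exp\Theta(1/\delta)$ | no |
| Also projective maps | $O(\delta)$ | $\infty$ | yes |

*Table 1: Worst-case behavior over $\delta$-accurate models of the heat and Burgers' equations. The horizon is the first step at which the error exceeds a fixed small threshold.*

The proof of Theorem 5.1 follows the error along the backward stochastic characteristics of the exact solution. It uses a norm of Kato type (Aizenman and Simon, 1982). The three rows correspond to relevant, marginal and irrelevant perturbations in the sense of Bricmont et al. (1994). The proof of Theorem 5.4 follows the consistency and stability pattern of Strang (1964).

## 2 Preliminaries

**Heat and Burgers' equations.** We write Burgers' equation for $u=U_x$ in potential form,
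$$U_t+\tfrac12U_x^2=\nu U_{xx},\qquad x\in\mathbb R. \tag{1}$$
For any length $h>0$, the function
$$V(t,x)=-\frac1{2\nu}\,U\Big(\frac{h^2t}{2\nu},hx\Big) \tag{2}$$
solves $V_t=\frac12V_{xx}+\frac12V_x^2$, and $w=e^V$ solves the heat equation $w_t=\frac12w_{xx}$.

Let $G_t$ be the centered Gaussian density of variance $t$, and let $G=G_1$. The exact unit time step is
$$SV=\log(G*e^V).$$
It increases neither uniform distances nor Lipschitz constants. We write $V^x=V(x+\cdot)$ and $F(V)=SV(0)$, so that $SV(x)=F(V^x)$.

**PDE symmetries.** The point symmetries of the heat equation are listed by Koval and Popovych (2023). We leave out linear superposition. A translation moves the query point to $(t,x)=(1,0)$. The connected group fixing this point and the line $t=0$ has parameters $g=(a,b,\sigma)\in\mathbb R^2\times(0,\infty)$. It transforms initial data by
$$(gV)(y)=V(b+\sigma y)-\tfrac12(b+\sigma y)^2+\tfrac12y^2+\log\sigma-a. \tag{3}$$
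Here $a$ rescales $w$, and $b$ combines a Galilean boost with a translation. The parameter $\sigma$ combines a dilation with the projective generator $t^2\partial_t+tx\partial_x+\cdots$.

The only symmetry identity we need follows from the substitution $z=b+\sigma y$:
$$F(V)=a+F(gV). \tag{4}$$
We consider three nested groups: $\mathcal G_0=\{b=0,\sigma=1\}$, $\mathcal G_1=\{\sigma=1\}$, and the whole group $\mathcal G_2$.

**Conventions.** Except in the Navier–Stokes results, $c$ and $C$ denote positive absolute constants that may change from line to line.

## 3 General framework for canonicalized rollouts

### 3.1 Models

Fix $0<\theta\le1/8$, which may be as small as we like. The training domain and its norm are
$$\mathcal D=\{V\text{ Borel}:|V(y)|\le\theta(1+y^2)\text{ for all }y\},\qquad \|V\|=\sup_ye^{-2|y|}|V(y)|.$$

**Definition 3.1.** A model $f:\mathcal D\to\mathbb R$ is *$\delta$-accurate* if $|f(V)-F(V)|\le\delta\|V\|$ for all $V\in\mathcal D$.

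This is a relative error bound, so it includes $f(0)=0$. If the error $f-F$ is $\delta$-Lipschitz in this norm, subtracting $f(0)$ makes the model $\delta$-accurate.

### 3.2 Energy-based Canonicalization

As in LieLAC, the energy encodes the training domain. We set $E(V)=\|V\|$ on $\mathcal D$ and $E(V)=\infty$ elsewhere.

Near zero, the $\mathcal G_k$-orbit of the zero function consists of the polynomials of degree at most $k$. This suggests comparing the minimal energy with
$$[V]_k(x)=\inf_{\deg q\le k}\ \sup_ye^{-|y|}\,|V(x+y)-q(y)|.$$
Put $\lambda=c_0\theta$, where $c_0\le1$ is an absolute constant small enough for Appendices A and C. Call $V$ *tame* if
$$|V(y)-V(z)|\le2\lambda(1+|y-z|)\quad\text{for all }y,z.$$
Any function within uniform distance $\lambda$ of a $\lambda$-Lipschitz function is tame.

**Lemma 3.2** (Appendix A). *There is an absolute constant $C_0$ with the following property. If $V$ is tame, $x\in\mathbb R$ and $k\in\{0,1,2\}$, then some $g\in\mathcal G_k$ satisfies*
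$$E(gV^x)\le C_0[V]_k(x). \tag{5}$$

We call $g$ *admissible* if it satisfies (5). In particular, every energy minimizer is admissible.

**Definition 3.3.** A *$\mathcal G_k$-rollout* of $f$ is a sequence of Borel functions with $\hat V_0=V_0$ and
$$\hat V_{n+1}(x)=a+f(g\hat V_n^x),$$
where $g=(a,b,\sigma)\in\mathcal G_k$ is admissible for $(\hat V_n,x)$. We also allow weighted canonicalizations, which average this value over a probability measure on admissible elements.

By Lemma 3.2, admissible elements exist as long as $\hat V_n$ is tame. Combining (4), (5) and Definition 3.1 gives
$$|\hat V_{n+1}-S\hat V_n|\le C_0\delta\,[\hat V_n]_k. \tag{6}$$

The right-hand side involves the computed solution, which may be rough, rather than the exact one. The main difficulty is to control this feedback for all time without a comparison principle for the model.

## 4 Practical considerations

**Finite training.** Definition 3.1 reduces to a finite-dimensional condition.

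**Proposition 4.1** (Appendix A). *For every $\delta>0$ there are $\theta>0$ and a projection $P$, taking finitely many cell averages on a bounded interval, with the following property. If $|\varphi(W)-F(W)|\le\frac\delta4\|W\|$ on the bounded finite-dimensional set $P\mathcal D$, then $\varphi\circ P$ is $\delta$-accurate. The linear map $\varphi(W)=\int GW$ is one example.*

Theorem 5.1 needs only one absolute value of $\delta$. Thus a single training set and a single network serve every target accuracy.

**Non-convexity.** The energy need not be minimized exactly. The proof of Lemma 3.2 gives an admissible element in closed form from three values of $V$. With this choice and a continuous network on cell averages, the Borel requirement in Definition 3.3 holds automatically.

**Step size.** Refinement only changes $h$ in (2). The network always performs the same unit step.

## 5 Equivariant PDE evolution

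### 5.1 Heat and Burgers' Equations

**Theorem 5.1** (Appendix B). *There are absolute constants $\delta_0,c,C>0$ such that the following holds. Let $f$ be $\delta$-accurate with $\delta\le\delta_0$. Let $V_0$ be $\eta$-Lipschitz, where $0<\eta\le\lambda$ and $\eta\log(1/\eta)\le\lambda$. In the ranges of $n\geq1$ below, every $\mathcal G_k$-rollout remains tame, and its error $e_n=\hat V_n-S^nV_0$ satisfies $\|e_n\|_\infty\le\lambda$ and*
$$\|e_n\|_\infty\le\begin{cases}C\delta\,\eta\log(1/\eta)&\text{for all }n,&k=2,\\ C\delta\log(2n)&\text{while }\delta\log(2n)\le c\lambda,&k=1,\\ C\delta\,\eta n&\text{while }\delta n\le c,&k=0.\end{cases}$$

The proof uses only (6), so it applies to any scheme satisfying that inequality. Undoing the change of variables (2) gives the result in physical units.

**Corollary 5.2.** *Fix $f$ as in Theorem 5.1. Let $\nu>0$, let $0\ne u_0\in L^\infty(\mathbb R)$, and let $U$ solve (1) with $U_x(0,\cdot)=u_0$. If $\eta=h\|u_0\|_\infty/2\nu$ satisfies the conditions of the theorem, the rescaled $\mathcal G_2$-rollout obeys*
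$$\sup_{n\ge0}\big\|\hat U_n-U(nh^2/2\nu,\cdot)\big\|_\infty\le C\delta\,\|u_0\|_\infty\,h\log\frac{2\nu}{h\|u_0\|_\infty}.$$
*For the heat equation with positive data $w_0$ and Lipschitz $\log w_0$, the same rollout with $\eta=h\operatorname{Lip}(\log w_0)$ has pointwise relative error at most $C\delta\eta\log(1/\eta)$ at all times.*

The data need not decay or be continuous in the velocity variable, and the solution may contain infinitely many viscous shocks. With $\eta$ fixed, the error in the potential is $O(\delta\nu)$ for all time, so it also vanishes in the inviscid limit.

### 5.2 Smaller Symmetry Groups

Neither smaller group gives such a guarantee, however the canonical form is chosen.

**Theorem 5.3** (Appendix C). *Let $0<\eta\le\lambda$ and $N\ge C\eta^{-2}$, and consider the $\delta$-accurate model $f=F+\delta\|\cdot\|$.*

1. *Every $\mathcal G_0$-rollout from $V_0(x)=\eta x$ has error exceeding $\lambda$ at some step $n\le N$, or satisfies $e_N(0)\ge c\delta\eta N$.*
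2. *Every $\mathcal G_1$-rollout from $V_0(x)=-\eta|x|$ has error exceeding $\lambda$ at some step $n\le N$, or satisfies $e_N(0)\ge c\delta\log(\eta^2N)$.*

Fix $\theta$ and $\eta$, and let $\delta\to0$. Theorems 5.1 and 5.3 then give the three horizons in Table 1, with threshold $\lambda$.

The two initial conditions describe a constant flow and a rarefaction. At physical time $T$, the quantity $\eta^2N=\|u_0\|_\infty^2T/2\nu$ does not depend on $h$. Once it exceeds $C$, neither rollout converges as $h\to0$. An accuracy bound on $\mathcal D$, whether obtained by data augmentation or otherwise, therefore cannot replace the missing symmetries.

### 5.3 Navier–Stokes Equations

Let $d\in\{2,3\}$, let $\mathbb P$ be the Leray projection on $L^2(\mathbb R^d)$, and consider
$$u_t=\mathbb P(\nu\Delta u-u\cdot\nabla u),\qquad\operatorname{div}u=0. \tag{7}$$
A *smooth local model* is a map
$$f(v)=\varphi\Big(\int\phi_1\cdot v,\dots,\int\phi_m\cdot v\Big),$$
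where $\phi_i\in C_c^\infty(\mathbb R^d;\mathbb R^d)$ and $\varphi:\mathbb R^m\to\mathbb R^d$ is smooth. It is meant to predict the velocity at $(t,x)=(1,0)$ when $\nu=1/2$.

The linearization of the exact answer at rest is $\int Gv$, where $G$ is now the standard Gaussian on $\mathbb R^d$. Our only accuracy assumption is
$$\Big|Df(0)v-\int Gv\Big|\le\frac1{20}\|v\|_*,\qquad\|v\|_*=\sup_y\frac{|v(y)|}{1+|y|^2}, \tag{8}$$
for all smooth divergence-free $v$ with $\|v\|_*<\infty$.

**Choice of Energy.** Fix a smooth radial probability density $\omega$ supported in the unit ball. Take $E(v)=|\int\omega v|$, the local mean speed.

A boost $b\in\mathbb R^d$ and a matrix $Q\in\mathrm O(d)$ transform the input at the query point $x$ into $Q^{-1}(u(x-b+Q\,\cdot)-b)$. Its energy vanishes exactly when
$$b=(\omega*u)(x-b).$$
If $u$ is uniformly small in $L^2$ on unit balls, this equation has a unique solution by contraction. The matrix $Q$ remains free, so weighted canonicalization averages over Haar measure:
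$$\mathcal Tu(x)=b+\int_{\mathrm O(d)}Q\,f\big(Q^{-1}(u(x-b+Q\,\cdot)-b)\big)\,dQ. \tag{9}$$

**Calibration.** Define the model's own viscosity by
$$\nu_f=\frac{d}{ds}\Big|_{s=0}\mathbf e_1\cdot\mathcal T\big(\tfrac s2\,y_2^2\,\mathbf e_1\big)(0),$$
taking the small solution $b$ in (9). This is computed from the network alone, and (8) implies $|\nu_f-\frac12|\le\frac3{40}$. Given any $\nu>0$, put $\tau=\nu_f/\nu$ and
$$v_0=\tau h\,u_0(h\,\cdot),\qquad v_{n+1}=\mathbb P\mathcal Tv_n,\qquad\hat u_n=(\tau h)^{-1}v_n(\cdot/h).$$

**Theorem 5.4** (Appendix D). *Let $f$ be a smooth local model satisfying (8), and let $\nu>0$.*

1. *Let $d=2$ and let $u_0\in L^2$ be divergence-free. For all small $h$ the rollout is defined for every $n$, and*
$$\sup_{n\ge0}\|\hat u_n-u(n\tau h^2)\|_2\longrightarrow0\quad\text{as }h\to0.$$
*If $u_0\in H^7$, this supremum is $O(h^2)$.*
2. *Let $d=3$ and let $u\in C([0,T];H^7)$ solve (7). For all small $h$ the rollout is defined up to time $T$, and*
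$$\max_{n\tau h^2\le T}\|\hat u_n-u(n\tau h^2)\|_2=O(h^2).$$

*The constants and the threshold for $h$ depend on the model, the viscosity and the solution.*

The nonlinear part of the model can be arbitrarily wrong. Training supplies linear stability, and the symmetry supplies the advection term exactly. For a linear model, the construction is a relative of the semi-Lagrangian and projection methods (Pironneau, 1982; Chorin, 1968).

## 6 Conclusion

For the equations studied here, canonicalization turns a model of fixed accuracy into a convergent solver. For the heat and Burgers' equations, the projective symmetry is what makes the guarantee permanent.

**Future work.** The Allen–Cahn equation is a natural next case. Its symmetries do not determine the equation, but they may protect the large-scale motion of its interfaces. It would also be useful to treat nonsmooth Navier–Stokes models.

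**Limitations.** Convergence relies on these equations being determined by their symmetries, up to the viscosity in the Navier–Stokes case. We make no claim for general PDEs. The steps must resolve the viscous scale, and we claim no speed advantage over classical solvers.

We work on the whole space, with exact spatial integrals and an exact Leray projection. The Burgers error is measured in the potential. Theorem 5.3 is a worst-case statement over all $\delta$-accurate models, for rollouts without recalibration.

# Appendices

## A Canonical forms and finite training

**Proof of Lemma 3.2.** Let $q(y)=\alpha+\beta y+\gamma y^2/2$ be the polynomial of degree at most $k$ that interpolates $V^x$ at the first $k+1$ of the points $0,1,-1$. Tameness gives $|\beta|,|\gamma|\le8\lambda$.

Interpolation is a bounded projection for the norm $\sup_y e^{-|y|}|\cdot|$. Hence
$$|V^x(z)-q(z)|\le Ce^{|z|}[V]_k(x),\qquad |V^x(z)-q(z)|\le C\lambda(1+z^2),$$
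where the second bound follows from tameness. Set
$$\sigma=(1-\gamma)^{-1/2},\qquad b=\beta\sigma^2,\qquad a=\alpha+\tfrac12\beta^2\sigma^2+\log\sigma.$$
Then $g\in\mathcal G_k$, and completing the square in (3) gives $gq=0$. Consequently
$$gV^x(y)=(V^x-q)(b+\sigma y).$$
For small $c_0$ we have $|b|\le1$ and $\sigma\le2$. The second bound above then gives $gV^x\in\mathcal D$, and the first gives (5). ∎

**Proof of Proposition 4.1.** For $V\in2\mathcal D$ we have
$$|e^V-1-V|\le V^2e^{|V|}\le2\theta(1+y^2)e^{(1+y^2)/4+2|y|}\|V\|,$$
and this is integrable against $G$. Also $\|V\|\le2\theta$, and $\int Ge^V\ge e^{-4\theta}$ by Jensen's inequality. Expanding the logarithm gives
$$\Big|F(V)-\int GV\Big|\le C\theta\|V\|.$$

For a large integer $R$, let $P$ average over cells of length $1/R$ in $[-R,R]$ and return zero outside. Then $P\mathcal D\subset2\mathcal D$ and $\|PV\|\le2\|V\|$. Since $P$ is self-adjoint,
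$$|F(V)-F(PV)|\le\Big(C\theta+\int|G-PG|\,e^{2|y|}dy\Big)\|V\|.$$
The bracket is at most $\delta/2$ for small $\theta$ and large $R$. Both claims follow, after decreasing $\theta$ if necessary. ∎

## B Proof of the uniform error bound

Write $V_n=S^nV_0$ and $w_n=e^{V_n}$. Every $V_n$ is $\eta$-Lipschitz, with $\eta\le1/8$.

For $k=0$, inequality (6) gives
$$\|e_{n+1}\|_\infty\le\|e_n\|_\infty+C\delta(\eta+\|e_n\|_\infty).$$
Thus $\|e_n\|_\infty\le\eta((1+C\delta)^n-1)$, which is at most $\eta\le\lambda$ while $\delta n\le c$. This proves that case. From now on let $k\in\{1,2\}$ and $p=k+1$.

### B.1 Backward characteristics

For $m<n$, let $\Pi_{n,m}$ be the Markov operator with density
$$\pi_{n,m}(x,y)=G_{n-m}(x-y)\,\frac{w_m(y)}{w_n(x)}.$$
Put $\Pi_{n,n}=I$. Then $\Pi_{M,n}\Pi_{n,m}=\Pi_{M,m}$.

For a starting point $(M,z)$, these operators define a chain $X_M=z,X_{M-1},\dots,X_0$. The factors $w_n$ telescope in its joint density. Hence, given $X_m$, the points $X_m,\dots,X_M$ are samples of a Brownian bridge from $X_m$ to $z$.

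For a sequence of functions $\phi=(\phi_n)$, define
$$\langle\phi\rangle_N=\sup_{1\le M\le N}\ \sup_z\ \sum_{n=0}^{M-1}\Pi_{M,n}|\phi_n|(z).$$
This depends only on $\phi_0,\dots,\phi_{N-1}$. Also put $\Sigma_N=\sum_{j=1}^Nj^{-p/2}$. The quantity $\Sigma_N$ is bounded for $k=2$ and logarithmic for $k=1$.

**Lemma B.1.**

1. *For $n\ge1$, $\|V_n-V_{n-1}\|_\infty\le C\eta$ and $\|V_n'''\|_\infty\le C\eta(n^{-1}+\eta^2)$.*
2. *For any function $\phi$, $[\phi]_k(x+s)\le e^{|s|}[\phi]_k(x)$ and $[\phi]_k\le C\,\Pi_{n,n-1}[\phi]_k$.*
3. *For a sequence of $C^p$ functions, $\langle[\phi]_k\rangle_N\le C\langle\phi^{(p)}\rangle_N$.*

*Proof.* (1) Let $W$ be $\eta'$-Lipschitz with $\eta'\le1$, and normalize $W(x)=0$. Then $|e^{W(y)}-1|\le\eta'|y-x|e^{|y-x|}$. So $G*e^W-1$ and its first three derivatives are $O(\eta')$ at $x$, while $G*e^W(x)\ge c$. It follows that $SW-W$ and $(SW)'''$ are $O(\eta')$.

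Apply this to $W=V_{n-1}$ for the first bound. For the second, take $j=\min(n,\lfloor\eta^{-2}\rfloor)$ and $W=V_{n-j}(\sqrt j\,\cdot)$. Then $SW=V_n(\sqrt j\,\cdot)$, so $|V_n'''|\le C\eta/j$.

(2) The first inequality follows by translating the polynomial. By (1), $\pi_{n,n-1}(x,y)\ge c$ for $|x-y|\le1$, which gives the second.

(3) Taylor's formula gives
$$[\phi_n]_k(x)\le C\int e^{-|s|/2}|\phi_n^{(p)}(x+s)|\,ds.$$
Since $V_n$ and $V_M$ are $\eta$-Lipschitz, every $\psi\ge0$ satisfies
$$\Pi_{M,n}[\psi(\cdot+s)](z)\le e^{2\eta|s|}\,\Pi_{M,n}\psi(z+s).$$
Sum over $n$ and integrate in $s$, using $2\eta\le1/4$. ∎

The first three $x$-derivatives of $\log\pi_{n,m}(x,y)$ are
$$\xi_{n,m}=\frac{y-x}{n-m}-V_n'(x),\qquad-\frac1{n-m}-V_n''(x),\qquad-V_n'''(x). \tag{10}$$
Put $\Lambda_n=\sum_{j=2}^p|V_n^{(j)}|^{1/j}$.

**Lemma B.2.** *Consider the chain from $(M,z)$, and let $0\le m<n<M$. Then*
$$\xi_{n,m}(X_n,X_m)=\zeta_{n,m}-\beta_n(X_n),$$
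*where $\zeta_{n,m}$ is a centered Gaussian independent of $X_m$, with variance $\frac1{n-m}+\frac1{M-n}$. The function $\beta_n$ does not depend on $m$, and*
$$\mathbb E\big[|\beta_n(X_n)|^p+\Lambda_n(X_n)^p\big]\le C\big(n^{-p/2}+(M-n)^{-p/2}\big). \tag{11}$$

*Proof.* Set
$$\zeta_{n,m}=\frac{X_m-X_n}{n-m}-\frac{X_n-z}{M-n},\qquad\beta_n(x)=V_n'(x)-\frac{x-z}{M-n}.$$
The bridge description gives the stated law of $\zeta_{n,m}$ conditional on $X_m$.

Differentiating $\int\pi_{n,0}(x,y)\,dy=1$ three times gives
$$\int\xi_{n,0}\,\pi_{n,0}\,dy=0,\qquad V_n''=\int\xi_{n,0}^2\,\pi_{n,0}\,dy-\frac1n,\qquad V_n'''=\int\xi_{n,0}^3\,\pi_{n,0}\,dy.$$
The first identity says that $\beta_n(X_n)=\mathbb E[\zeta_{n,0}\mid X_n]$. By Jensen's inequality, the $p$-th moments of $\beta_n$ and $\xi_{n,0}$ are at most $C\,\mathbb E|\zeta_{n,0}|^p$. The other two identities give
$$\Lambda_n^p\le C\Big(\int|\xi_{n,0}|^p\pi_{n,0}\,dy+n^{-p/2}\Big),$$
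and (11) follows. ∎

### B.2 Summability of the energy

**Lemma B.3.** *The exact solution satisfies $\langle[V]_k\rangle_N\le A_N$, where $A_N=C\log(2N)$ for $k=1$ and $A_N=C\eta\log(1/\eta)$ for $k=2$.*

*Proof.* The term $n=0$ contributes at most $\eta$. By Lemma B.1(3), it remains to bound $\sum_{1\le n<M}\mathbb E|V_n^{(p)}(X_n)|$. For $k=1$, sum (11).

For $k=2$, there are at most $2\eta^{-2}$ indices with $\min(n,M-n)\le\eta^{-2}$. By Lemma B.1(1), they contribute at most $C\eta\log(1/\eta)$. By (11), the remaining indices contribute at most $C\sum_{j>\eta^{-2}}j^{-3/2}\le C\eta$. ∎

The next lemma bounds the energy created by earlier errors. It requires no regularity of those errors.

**Lemma B.4.** *Let $\rho_1,\dots,\rho_N$ be bounded Borel functions with*
$$\sum_{m=1}^n\Pi_{n,m}|\rho_m|\le B\le\tfrac12\qquad(n\le N).$$
*For $0\le n\le N$, put $\chi_n=1+\sum_{1\le m<n}\Pi_{n,m}\rho_m$. Then*
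$$\langle[\log\chi]_k\rangle_{N+1}\le C\,\Sigma_{N+1}B.$$

*Proof.* Put $\Gamma_{n,m}=|\xi_{n,m}|+(n-m)^{-1/2}+\Lambda_n$. By (10), $|\partial_x^j\pi_{n,m}|\le C\Gamma_{n,m}^j\pi_{n,m}$ for $j\le p$. Define
$$J_n(x)=\sum_{1\le m<n}\int\Gamma_{n,m}^p\,\pi_{n,m}(x,y)\,|\rho_m(y)|\,dy.$$
Hölder's inequality gives $|\chi_n^{(j)}|\le CB^{1-j/p}J_n^{j/p}$ for $1\le j\le p$. Since $\chi_n\ge1/2$, it follows that
$$|(\log\chi_n)^{(p)}|\le CJ_n.$$

Consider the chain from $(M,z)$ with $M\le N+1$, and let $1\le n<M$. By Lemma B.2,
$$\Gamma_{n,m}^p\le C\big(|\zeta_{n,m}|^p+(n-m)^{-p/2}\big)+C\big(|\beta_n|^p+\Lambda_n^p\big)(X_n).$$
For the first part, use the independence of $\zeta_{n,m}$ and $X_m$. For the second, condition on $X_n$ and use $\sum_m\Pi_{n,m}|\rho_m|\le B$ together with (11). This gives
$$\begin{aligned}\mathbb EJ_n(X_n)\le{}&C\sum_{1\le m<n}\big((n-m)^{-p/2}+(M-n)^{-p/2}\big)\,\mathbb E|\rho_m(X_m)|\\&+CB\big(n^{-p/2}+(M-n)^{-p/2}\big).\end{aligned}$$
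Conditioning on $X_{M-1}$ shows that $\sum_{m<M}\mathbb E|\rho_m(X_m)|\le B$. Summing over $n$ therefore gives $\langle J\rangle_{N+1}\le C\Sigma_{N+1}B$. Apply Lemma B.1(3). ∎

### B.3 Closing the induction

Fix a final step $N_*$ in the range allowed by the theorem. Write $A=A_{N_*}$ and $\Sigma=\Sigma_{N_*}$. By choosing $\delta_0$ and $c$ small, we may assume that $\delta\Sigma$ and $\delta A/\lambda$ are below any prescribed absolute constant.

Put $a_n=[\hat V_n]_k$ and $K_N=\langle a\rangle_N$. We prove by induction on $N\le N_*$ that
$$\|e_n\|_\infty\le\lambda\quad(n<N),\qquad K_N\le2A. \tag{12}$$
For $N=1$ this follows from Lemma B.3.

Assume (12). Then $\hat V_0,\dots,\hat V_{N-1}$ are tame, so (6) applies to each of them. For $1\le n\le N$, define
$$r_n=\hat V_n-S\hat V_{n-1},\qquad\chi_n=\Pi_{n,n-1}e^{e_{n-1}},\qquad\rho_n=e^{e_n}-\chi_n.$$
Since $\chi_n=\exp(S\hat V_{n-1}-V_n)$, we have $e_n=r_n+\log\chi_n$ and $\rho_n=(e^{r_n}-1)\chi_n$. Iterating the definitions from $e_0=0$ gives
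$$\chi_n=1+\sum_{1\le m<n}\Pi_{n,m}\rho_m,\qquad e^{e_n}=1+\sum_{1\le m\le n}\Pi_{n,m}\rho_m. \tag{13}$$

Tameness gives $a_{n-1}\le2\lambda$, so $|r_n|\le1$. Also $\chi_n\le e^\lambda$. By (6) and Lemma B.1(2),
$$|\rho_n|+[r_n]_k\le C\delta\,a_{n-1}\le C\delta\,\Pi_{n,n-1}a_{n-1}. \tag{14}$$
Hence the hypothesis of Lemma B.4 holds with $B=C\delta K_N\le1/2$. By (13),
$$\|e_n\|_\infty\le2B\le C\delta A\le\lambda\qquad(n\le N). \tag{15}$$

Suppose $N<N_*$. With $r_0=0$ and $\chi_0=1$, we have
$$a_n\le[V_n]_k+[r_n]_k+[\log\chi_n]_k.$$
Bound these terms by Lemma B.3, inequality (14) and Lemma B.4, respectively. We obtain
$$K_{N+1}\le A+C\delta K_N+C\delta\Sigma K_N\le2A.$$
This completes the induction. Inequality (15) with $N=N_*$ proves Theorem 5.1. For $k=2$, the final step $N_*$ was arbitrary. ∎

## C Proof of the lower bounds

Assume $\|e_n\|_\infty\le\lambda$ for all $n\le N$. For the model in Theorem 5.3, identity (4) gives
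$$r_n(x)=\delta\|g\hat V_{n-1}^x\|\ge0,$$
or an average of such terms. Jensen's inequality gives $e_n\ge r_n+\Pi_{n,n-1}e_{n-1}$. Along the chain from $(N,0)$, therefore,
$$e_N(0)\ge\sum_{n=1}^N\mathbb E\,r_n(X_n). \tag{16}$$
By Lemma B.1(1), we can write $\hat V_{n-1}=V_n+\phi_n$ with $\|\phi_n\|_\infty\le C\lambda$.

**The group $\mathcal G_0$.** Here $g$ only subtracts a constant, so
$$r_n(x)\ge c\delta\big(\hat V_{n-1}(x+1)-\hat V_{n-1}(x)\big).$$
We have $V_n(x)=\eta x+\eta^2n/2$, and $X_n$ is Gaussian with variance $N-n$. A unit shift changes its law by at most $C(N-n)^{-1/2}$ in total variation. Hence
$$\mathbb E\,r_n(X_n)\ge c\delta\big(\eta-C\lambda(N-n)^{-1/2}\big)\ge c\delta\eta/2$$
for $n\le N/2$, provided $N\ge C\eta^{-2}$. Now apply (16).

**The group $\mathcal G_1$.** Write $\mathsf d^2W(x)=W(x+1)-2W(x)+W(x-1)$. For $g\in\mathcal G_1$ and $W=\hat V_{n-1}$,
$$gW^x(y)=W(x+b+y)-by-\text{const}.$$
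This function lies in $\mathcal D$ and $W$ is tame. Comparing its values at $0$ and $1$ gives $|b|\le3\theta+4\lambda\le1$. Since $\mathsf d^2W(x)=\mathsf d^2(gW^x)(-b)$, we conclude that
$$r_n\ge c\delta\,|\mathsf d^2\hat V_{n-1}|. \tag{17}$$

Let $2\eta^{-2}\le n\le N/11$. The density of $X_0$ is proportional to $e^{-\eta|y|}G_N(y)$, so it is even and has second moment at most $2\eta^{-2}$. By the bridge description, the density $p_n$ of $X_n$ is an even mixture of Gaussians of variance $n(N-n)/N\ge n/2$. Its second moment is at most $2n$.

Let $q=p_n(\cdot\pm1)$ and $H^2=\int(\sqrt{p_n}-\sqrt q)^2$. The means of $p_n$ and $q$ differ by one, so Cauchy–Schwarz gives
$$1\le H^2\int x^2(\sqrt{p_n}+\sqrt q)^2\,dx\le H^2(8n+2).$$
Relative entropy is at least $H^2$. Adding the inequalities for the two signs yields
$$-\int p_n\,\mathsf d^2\log p_n\ge\frac1{5n}.$$
Since $p_n$ is proportional to $G_{N-n}w_n$, we have $\mathsf d^2\log p_n=\mathsf d^2V_n-1/(N-n)$. Therefore
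$$-\mathbb E\,\mathsf d^2V_n(X_n)\ge\frac1{10n}.$$

On the other hand, for small $c_0$,
$$|\mathbb E\,\mathsf d^2\phi_n(X_n)|\le\|\phi_n\|_\infty\|p_n''\|_1\le\frac{C\lambda}n\le\frac1{20n}.$$
By (17), $\mathbb E\,r_n(X_n)\ge c\delta/n$. Summing over this range of $n$ in (16) gives $e_N(0)\ge c\delta\log(\eta^2N)$ when $\eta^2N\ge C$. ∎

## D Proof of convergence for Navier–Stokes

Constants in this appendix may depend on the model.

### D.1 Structure of the canonicalized model

Choose a ball $\mathsf B$ centered at zero that contains the unit neighborhoods of the supports of $\omega$ and the $\phi_i$. In (9), the shifts can be moved onto these smooth test functions. The implicit function theorem then gives
$$\mathcal Tu(x)=\Phi(u^x).$$
Here $\Phi$ is smooth on a ball of some radius $\theta_1>0$ in $L^2(\mathsf B)$, with bounded derivatives up to order five.

Substitution in (9) shows that, for $Q\in\mathrm O(d)$, small fields $v$ and small constant vectors $b$,
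$$\Phi(Qv(Q^{-1}\cdot))=Q\Phi(v),\qquad\Phi(v+b)=\Phi(v(\cdot-b))+b. \tag{18}$$
In particular, $\Phi(0)=0$ and $\Phi(b)=b$.

Let $Lu(x)=D\Phi(0)u^x$, and put $\mu(v)=\int\omega v$. Differentiating (9) gives
$$D\Phi(0)v=\mu(v)+\int Q\,Df(0)\big[Q^{-1}(v(Q\,\cdot)-\mu(v))\big]\,dQ.$$
Since $|\mu(v)|\le2\|v\|_*$, assumption (8) implies
$$\Big|D\Phi(0)v-\int Gv\Big|\le\frac3{20}\|v\|_* \tag{19}$$
for divergence-free $v$. Taking $v=\frac12y_2^2\mathbf e_1$ proves the stated bound on $\nu_f$.

By (18), $L$ is convolution with an even matrix kernel. Its symbol at $\xi$ commutes with every orthogonal map fixing $\xi$, so it acts on $\xi^\perp$ as a real scalar $m(\xi)$. Apply (19) to $v=(\cos(\xi\cdot y)-1)\mathbf a$ with $\mathbf a\perp\xi$. This gives
$$|m(\xi)-e^{-|\xi|^2/2}|\le0.3\min(1,|\xi|^2).$$
Since $1-e^{-s/2}\ge0.39\min(1,s)$, every divergence-free $e\in L^2$ satisfies
$$\|Le\|_2^2\le\|e\|_2^2-\kappa\|e\|_\circ^2,\qquad\|e\|_\circ^2:=\int\min(1,|\xi|^2)\,|\mathcal Fe(\xi)|^2d\xi. \tag{20}$$
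Here $\kappa=0.09$ and $\mathcal F$ is the unitary Fourier transform.

### D.2 Consistency

**Lemma D.1.** *Let $u$ solve (7) with viscosity $\nu_f$ on $[n,n+1]$. Suppose that on this interval*
$$\|\nabla^ju\|_2\le A\,\ell^{d/2-1-j}\qquad(0\le j\le7),$$
*where $\ell$ is sufficiently large in terms of $A$. Then*
$$\|\mathbb P\mathcal Tu(n)-u(n+1)\|_2\le C_A\,\ell^{d/2-5}.$$

*Proof.* Gagliardo–Nirenberg gives $\|\nabla^ju\|_\infty\le CA\ell^{-1-j}$ for $j\le5$. At time $n$, set
$$v_s(y)=s\,u(x+sy),\qquad H(s)=\Phi(v_s),\qquad|s|\le1.$$
For large $\ell$, these inputs lie in the domain of $\Phi$. Taking $Q=-I$ in (18) shows that $H$ is odd. Its linear Taylor coefficient is $u(x)$. Its cubic coefficient is
$$D\Phi(0)\big[\tfrac12(y\cdot\nabla)^2u\big]+D^2\Phi(0)\big[u,(y\cdot\nabla)u\big]+\tfrac16D^3\Phi(0)[u,u,u],$$
with $u$ and its derivatives evaluated at $x$. We identify the three terms.

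- By isotropy, the first is a linear combination of $\Delta u$ and $\nabla\operatorname{div}u$. It therefore equals $\nu_f\Delta u$.
- For a matrix $Z$, (18) gives $\Phi(sZy+b)=\Phi(sZy-sZb)+b$. Differentiating in $s$ and $b$ at zero gives $D^2\Phi(0)[b,Zy]=-Zb$. So the second term is $-u\cdot\nabla u$.
- The third vanishes because $\Phi(b)=b$.

The fifth derivative of $H$ is a sum of bounded multilinear expressions in $\partial_s^{j_i}v_s$, with $\sum j_i=5$. The $L^2(\mathsf B)$ norm of $\partial_s^jv_s$ is $O(\ell^{-j})$ in $L^\infty_x$ and $O(\ell^{d/2-j})$ in $L^2_x$. Taylor's formula now yields
$$\|\mathcal Tu-u-\nu_f\Delta u+u\cdot\nabla u\|_2\le C_A\ell^{d/2-5}.$$
Differentiating (7) in time gives $\|u_{tt}\|_2\le C_A\ell^{d/2-5}$ as well. Apply $\mathbb P$ and compare with the Taylor expansion of $u(n+1)$. ∎

### D.3 Stability

Write $|v|_x=\|v^x\|_{L^2(\mathsf B)}$. Let $\bar v_x$ be the mean of $v^x$ on $\mathsf B$, and put $o_x(v)=\|v^x-\bar v_x\|_{L^2(\mathsf B)}$. Plancherel's theorem, applied to the differences $v(\cdot+z)-v$, gives
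$$\|o_\cdot(v)\|_2+\|v-\bar v_\cdot\|_2\le C\|v\|_\circ. \tag{21}$$

**Lemma D.2.** *There is $\theta_2>0$ with the following property. Let $u,e\in L^2$ be divergence-free, with $\sup_x|u|_x\le\theta_1/2$ and $\|e\|_2\le\theta_2$. Then*
$$\|\mathcal T(u+e)-\mathcal Tu\|_2\le(1+CY)\|e\|_2,$$
*where*
$$Y=\begin{cases}(1+\|u\|_2^2)\|\nabla u\|_2^2,&d=2,\\ \|u\|_\infty^2+\|\nabla u\|_\infty+\|e\|_2^2,&d=3.\end{cases}$$

*Proof.* Take $\theta_2<\theta_1/2$. The map $\mathcal N=\Phi-D\Phi(0)$ vanishes on constants and has $D\mathcal N(0)=0$. For $v,e\in L^2(\mathsf B)$ with means $\bar v,\bar e$, it follows that
$$D\mathcal N(v)e=D\mathcal N(v)(e-\bar e)+\big(D\mathcal N(v)-D\mathcal N(\bar v)\big)\bar e.$$
Integrate along the segment from $u^x$ to $(u+e)^x$. The remainder $\mathcal R=\mathcal T(u+e)-\mathcal Tu-Le$ then satisfies
$$|\mathcal R(x)|\le C\big(|u|_x\,o_x(e)+|e|_x\,o_x(u)+|e|_x\,o_x(e)\big).$$
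Also $|\mathcal R(x)|+|Le(x)|\le C|e|_x$. By (20),
$$\begin{aligned}\|\mathcal T(u+e)-\mathcal Tu\|_2^2\le{}&\|e\|_2^2-\kappa\|e\|_\circ^2\\&+C\int\big(|e|_x|u|_x\,o_x(e)+|e|_x^2\,o_x(u)+|e|_x^2\,o_x(e)\big)\,dx.\end{aligned} \tag{22}$$

For $d=3$, use (21) and $|e|_x\le\|e\|_2$. The integral is at most
$$C\big(\|u\|_\infty\|e\|_2\|e\|_\circ+\|\nabla u\|_\infty\|e\|_2^2+\|e\|_2^2\|e\|_\circ\big).$$
Young's inequality proves the claim.

For $d=2$, we have
$$\big\||e|_\cdot\big\|_4^2\le C\|e\|_2\|e\|_\circ.$$
To see this, split $e$ at frequency one. Use Ladyzhenskaya's inequality $\|v\|_4^2\le C\|v\|_2\|\nabla v\|_2$ for the low part. For the high part use $\||v|_\cdot\|_4\le C\|v\|_2$. The integral in (22) is therefore at most
$$C\big(\|u\|_4\|e\|_2^{1/2}\|e\|_\circ^{3/2}+\|\nabla u\|_2\|e\|_2\|e\|_\circ+\|e\|_2\|e\|_\circ^2\big).$$
For small $\theta_2$, the last term is absorbed by $\kappa\|e\|_\circ^2/2$. Apply Young's inequality to the others, and Ladyzhenskaya's inequality to $u$. ∎

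### D.4 Convergence

Replacing $u(t,x)$ by $\tau u(\tau t,x)$ reduces the problem to $\nu=\nu_f$. Put
$$u^h(t,x)=hu(h^2t,hx),\qquad e_n=v_n-u^h(n).$$
The physical $L^2$ error is $h^{d/2-1}\|e_n\|_2$. Constants may now depend on the solution, but not on $h$.

**Three dimensions.** Lemma D.1 applies with $\ell=1/h$. As long as $\|e_n\|_2\le h$, Lemma D.2 gives
$$\|e_{n+1}\|_2\le(1+Ch^2)\|e_n\|_2+Ch^{7/2}.$$
Over $T/h^2$ steps, this yields $\|e_n\|_2\le Ch^{3/2}$. That is less than $h$ for small $h$, so the estimate closes. The physical error is $O(h^2)$.

**Two dimensions.** We use the classical theory of (7) in the plane (see Temam, 1977). The solution lies in $C([0,\infty);L^2)$, is smooth for $t>0$, and preserves $H^7$ regularity. The norms $\|u\|_2$ and $\|\nabla u\|_2$ are non-increasing, and
$$2\nu_f\int_0^\infty\|\nabla u\|_2^2\,dt\le\|u_0\|_2^2.$$
The standard higher energy estimates read
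$$\frac d{dt}\|\nabla^ju\|_2^2+\nu_f\|\nabla^{j+1}u\|_2^2\le C_j\|\nabla u\|_2^2\|\nabla^ju\|_2^2.$$
Multiplying by $t^j$ and inducting on $j$ gives $\|\nabla^ju(t)\|_2\le Ct^{-j/2}$. The constants depend on the data only through $\|u_0\|_2$, so the same bounds hold for every $u^h$.

For large $n_0$ and $n\ge n_0$, Lemma D.1 applies with $\ell=\sqrt n$, and $\sup_x|u^h(n)|_x\le\theta_1/2$. While $\|e_n\|_2\le\theta_2$, Lemma D.2 gives
$$\|e_{n+1}\|_2\le\big(1+C\|\nabla u^h(n)\|_2^2\big)\|e_n\|_2+Cn^{-2}.$$
Monotonicity of the enstrophy gives $\sum_{n\ge1}\|\nabla u^h(n)\|_2^2\le C$. Hence
$$\sup_{n\ge n_0}\|e_n\|_2\le C\big(\|e_{n_0}\|_2+n_0^{-1}\big), \tag{23}$$
provided the right-hand side is less than $\theta_2$.

It remains to treat the first $n_0$ steps. As $h\to0$, both $\sup_x|v_0|_x$ and $\|v_0\|_\circ$ tend to zero, because $u_0\in L^2$. Since $\Phi$ is Lipschitz and fixes constants, $|\mathcal Tv(x)-\bar v_x|\le Co_x(v)$. By (21), divergence-free fields in the domain of $\mathcal T$ satisfy
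$$\|\mathbb P\mathcal Tv-v\|_2\le C\|v\|_\circ.$$
By induction, each fixed $v_n$ is defined for small $h$, and $\|v_n-v_0\|_2\to0$. Also
$$\|u^h(n)-v_0\|_2=\|u(h^2n)-u_0\|_2\to0.$$
Thus $\max_{n\le n_0}\|e_n\|_2\to0$. Letting $h\to0$ and then $n_0\to\infty$ in (23) proves convergence uniformly in time.

Finally, if $u_0\in H^7$, then $\|\nabla^ju^h(t)\|_2\le C(h^{-2}+t)^{-j/2}$ for $j\le7$. The same recursion applies from $n=0$, with $\ell=(h^{-2}+n)^{1/2}$. It gives
$$\sup_n\|e_n\|_2\le C\sum_{n\ge0}(h^{-2}+n)^{-2}\le Ch^2.$$
This completes the proof of Theorem 5.4. ∎
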